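\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf
A Cube-Root Law for Integer Planning\\ in Acyclic Production Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A meal plan buys, stores, cooks and serves food in whole units. It is a packing integer program whose activities can produce resources as well as consume them, so the classical guarantees for packing do not apply. This paper determines the approximability of such programs when the production network is acyclic. Suppose there are $n$ goods, all coefficients have magnitude at most one, and every good has an initial stock of at least $W\geq1$. We show that the worst integrality gap and, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio are both $\exp(\Theta(\rho))$. Here $\rho=n/W^3$ for $W\leq n^{1/3}$, $\rho=(n/W^3)^{1/4}$ for $n^{1/3}\leq W\leq n$, and $\rho=\sqrt n/W$ for $W\geq n$. Thus a stock of order $n^{1/3}$ is necessary and sufficient for a constant ratio, compared with $\log n$ for pure packing and $\sqrt n$ for networks with cycles. The algorithm is deterministic and always returns a feasible plan.
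\end{abstract}

\section{Introduction}

Most plans that unfold over time create some of the resources they use. A household buys flour, makes dough, freezes half of it, and bakes it a week later. A factory does the same with parts and subassemblies. Linear programming finds the best fractional plan, but packages and batches are indivisible, so the plan has to be rounded.

Rounding is delicate because neither direction is safe. Rounding an activity up can exhaust its inputs, and rounding it down can starve the activities that follow. The usual protection is a reserve of every good. We ask how large this reserve must be, and how much value is lost when it is smaller.

\subsection{Dietary Planning with Production}

The diet problem of Stigler \cite{stigler} selects continuous amounts of raw foods. Hespanhol and Aswani \cite{ha} added recipes, integer purchases and perishability. They observed that the resulting constraints $Ax\leq By$, which link recipes $x$ to purchases $y$, fall outside the theory of packing integer programs, and they called the enlarged class generalized packing integer programs (GPIP). Their rounding scheme shrinks the recipes by a larger factor than the purchases.

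GPIP has one step of production. Once storage, leftovers and intermediate dishes become decisions, production chains grow with the planning horizon. What survives is that the network has no cycles. We find the best possible guarantee, in terms of the number of constraints and the stock, under this assumption alone.

\subsection{Approximation Algorithms for Signed Packing}

Consider maximizing $c^\T x$ over $x\in\mathbb{Z}^m_+$ subject to $Mx\leq b$, where $M\in[-1,1]^{n\times m}$, $b\geq W\one$ and $c\geq0$. For $M\geq 0$, randomized rounding and pessimistic estimators give the ratio $O(n^{1/\lfloor W\rfloor})$ \cite{rt,raghavan,srinivasan}, which is constant once $W\geq\log n$. Hardness results for this case appear in \cite{ck}.

For signed $M$, the general tool is discrepancy theory. A fractional point can be rounded with error $O(\sqrt n)$ in each row \cite{spencer,lsv,lm,lrr}, which yields a constant ratio once $W$ is a large multiple of $\sqrt n$. This error bound is optimal even for nonnegative matrices. The recent solution of the Koml\'os problem \cite{gfl} bounds the error by a constant times the largest Euclidean column norm, which is again $\sqrt n$ in the worst case. Arbitrarily small violations are possible in time doubly exponential in $n$ \cite{brinkop}. We know of no earlier polynomial-time constant-factor guarantee for acyclic networks with $W=o(\sqrt n)$.

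Our answer is expressed through the function
\begin{equation}
\label{eq:rho}
\rho(n,W)=\begin{cases}
n/W^3, & 1\leq W\leq n^{1/3},\\
(n/W^3)^{1/4}, & n^{1/3}\leq W\leq n,\\
\sqrt n/W, & W\geq n.
\end{cases}
\end{equation}
For acyclic networks, Theorem \ref{thm:approx} gives a deterministic algorithm with ratio $\exp(O(\rho))$. Theorem \ref{thm:lower} gives an integrality gap and NP-hardness of $\exp(\Omega(\rho))$ for every $W\geq1$. No logarithmic factors are hidden. The third range is the classical discrepancy regime, and the first two are new. For example, at $W=n^{0.4}$ every acyclic program can be solved within a factor $1+O(n^{-0.05})$, while programs with cycles can have integrality gap $n^{\Omega(n)}$. At $W=n^{0.3}$, acyclic programs are NP-hard to approximate within $\exp(\Omega(n^{0.1}))$.

We build on several earlier ideas. Shrinking consumers more than producers comes from \cite{ha}. Our rounding walk uses thresholds as in Lovett and Meka \cite{lm}, and exponential weights as in Levy, Ramadas and Rothvoss \cite{lrr}. It also uses the concave row corrections and the eigenvalue count found in \cite{bg,blv}. Our hardness gadget composes a constraint system with a Hadamard matrix, following Charikar, Newman and Nikolov \cite{cnn}. The new ingredients are a multiscale rounding that turns distance in the network into tolerance for error, and a chain of gadgets that amplifies a constant gap exponentially.

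\subsection{Outline}

Section II defines the problem. Section III shows how to round while controlling many pessimistic estimators at once. Section IV uses this tool to construct the approximation algorithm. Section V proves the matching lower bounds and shows that acyclicity cannot be dropped.

\section{Production Planning and Packing Problems}

We first describe the planning model and then the abstract problem that contains it. We write $[n]=\{1,\ldots,n\}$ and $t^+=\max\{t,0\}$, and $M_i$ is the $i$-th row of $M$ written as a vector. All data are rational, and all implied constants are absolute.

\subsection{Planning with Storage and Intermediate Products}

A \emph{good} is a food of a given age in a given period, or the money or kitchen time of a period. An \emph{activity} consumes some goods and produces others. A purchase turns money into fresh ingredients. Storage turns a food into the same food one period older, and is unavailable once the shelf life is reached. A recipe turns ingredients and time into intermediate dishes, leftovers and utility. For each good, consumption minus production may not exceed the initial stock. Since time runs forward, no good is used to make itself as long as the recipes within a period are not circular.

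\subsection{Acyclic Packing Integer Program (APIP)}

Let $M\in[-1,1]^{n\times m}$. Activity $j$ \emph{consumes} good $i$ if $M_{ij}>0$, and \emph{produces} it if $M_{ij}<0$. The \emph{production graph} has an arc from $i$ to $i'$ whenever some activity consumes $i$ and produces $i'$.

\begin{definition}
An APIP of width $W\geq1$ is a program
\begin{equation}
\label{eq:apip}
\max\{c^\T x\ |\ Mx\leq b,\ x\in\mathbb{Z}^m_+\}
\end{equation}
with $c\geq0$, $b\geq W\one$, and an acyclic production graph.
\end{definition}

We assume that the linear programming (LP) relaxation has a finite optimum, since otherwise (\ref{eq:apip}) is unbounded too. Our algorithms also respect positive integer upper bounds on the variables. Our lower bounds do not use such bounds.

The constraint matrix of GPIP is acyclic, but its rows $Ax\leq By$ have zero stock. Some stock is needed for the integrality gap to be bounded in terms of $n$. For instance, maximize $x+y_1+y_2$ subject to $\epsilon x\leq y_1$, $\epsilon x\leq y_2$ and $y_1+y_2\leq1$. The integer optimum is $1$, and the LP optimum exceeds $1/(2\epsilon)$. When some stocks are zero, Theorem \ref{thm:round} below bounds the reserve that has to be added.

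\section{Simultaneous Pessimistic Estimators}

The method of \cite{raghavan} keeps a single estimator from increasing. We need many estimators, each protecting its own group of rows. We also need the variables that remain fractional to be few in each of several prescribed sets.

The input is a point $f\in[0,1]^m$, a list $\mathcal L$ of vectors, a family $\mathcal J$ of subsets of $[m]$, and a list of \emph{groups}. Group $g$ has a set $J_g\subseteq[m]$, parameters $\epsilon_g\in(0,1]$ and $K_g\geq1$, and a list of \emph{tests}. A test is a vector $a\in[-1,1]^m$ supported on $J_g$, together with a threshold $T_a\geq0$. For $a\in g$ define
\begin{equation}
\begin{aligned}
E_a(y)&=\textstyle\sum_j|a_j|\,y_j(1-y_j),\\
Y_a(y)&=a^\T y+\epsilon_gE_a(y),\\
\varphi_a(y)&=\exp\big(\lambda_g(Y_a(y)-Y_a(f))-T_a\big),
\end{aligned}
\end{equation}
where $\lambda_g=\epsilon_g/(4K_g)$. The estimator of group $g$ is $\Phi_g=\sum_{a\in g}\varphi_a$. Its initial value is $w_g=\sum_{a\in g}e^{-T_a}$.

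Let $\delta=\delta_0/m^4$ for a small constant $\delta_0>0$. At a point $y$, compute rationals $\tilde\varphi_a$ with $\varphi_a\leq\tilde\varphi_a\leq(1+\delta^3)\varphi_a$, and call $a$ \emph{tight} if $\tilde\varphi_a\geq1$. For $J\in\mathcal J$, let $A$ be the set of fractional coordinates of $y$ in $J$. On $\mathbb{R}^A$ consider the quadratic form
\begin{equation}
\textstyle Q_g(v)=\sum_{a\in g}\tilde\varphi_a\big(\lambda_g(\nabla Y_a^\T v)^2-2\epsilon_g\sum_j|a_j|v_j^2\big).
\end{equation}
Rational diagonalization gives a subspace $V_g$ on which $Q_g\leq0$, with codimension equal to the number of positive eigenvalues of $Q_g$. Let $V(J)$ be the set of $v\in\bigcap_gV_g$ satisfying
\begin{equation}
\label{eq:lin}
\begin{aligned}
\ell^\T v&=0&&\text{for all }\ell\in\mathcal L,\\
\nabla Y_a^\T v&=0&&\text{for all tight }a,\\
\textstyle\sum_{a\in g}\tilde\varphi_a\nabla Y_a^\T v&=0&&\text{for all }g.
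\end{aligned}
\end{equation}
Algorithm \ref{alg:walk} moves in these subspaces until they all vanish. To keep the numbers short it works on a grid. The mesh $\zeta$ is the largest power of $1/2$ with $2m\zeta\leq\delta^3$ and $2m\zeta\|\ell\|_1\leq\delta^2$ for all $\ell\in\mathcal L$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Point $f$, list $\mathcal L$, family $\mathcal J$, groups
\State $y\gets f$
\While{$V(J)\neq\{0\}$ for some $J\in\mathcal J$}
\State pick $v\in V(J)$ with $\|v\|_\infty=1$ and $y^\T v\geq0$
\State pick the largest $\eta\leq\delta$ with $y+\eta v\in[0,1]^m$
\State $y\gets y+\eta v$, rounded up to multiples of $\zeta$
\EndWhile
\State \Return $y$
\end{algorithmic}
\caption{Partial Rounding with Many Estimators\label{alg:walk}}
\end{algorithm}

\begin{proposition}
\label{prop:walk}
Suppose $\sum_{g:\,j\in J_g}1/K_g\leq1$ for every $j$. Then Algorithm \ref{alg:walk} runs in time polynomial in the input size and $\max_aT_a$. Its output $y$ agrees with $f$ on the integer coordinates of $f$, and:
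\begin{enumerate}
\item $Y_a(y)\leq Y_a(f)+4K_g(T_a+2)/\epsilon_g$ for all $g$ and $a\in g$;
\item $|\ell^\T(y-f)|\leq1$ for all $\ell\in\mathcal L$, and $\ell^\T y\geq\ell^\T f$ if in addition $\ell\geq0$;
\item each $J\in\mathcal J$ contains at most
\begin{equation}
\label{eq:count}
\textstyle2L_J+2\sum_{g:\,J_g\cap J\neq\emptyset}(1+3w_g)
\end{equation}
fractional coordinates of $y$, where $L_J$ is the number of $\ell\in\mathcal L$ that do not vanish on $J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Integer coordinates never move, and $\|y\|_2^2$ never decreases. Each step either makes a coordinate integer or raises $\|y\|_2^2$ by at least $\delta^2$. So there are at most $2m/\delta^2$ steps, each consisting of linear algebra on numbers of polynomial length. Only the upward rounding to the grid changes $\ell^\T y$, which proves the second claim. That rounding changes each $Y_a$ by at most $2m\zeta\leq\delta^3$ per step, because $|\partial_jY_a|\leq2|a_j|$.

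The move $\eta v$ changes $Y_a$ by
\begin{equation}
\textstyle\Delta_a=\eta\nabla Y_a^\T v-\eta^2\epsilon_g\sum_j|a_j|v_j^2.
\end{equation}
Thus $|\Delta_a|\leq3m\delta$, and $\Delta_a\leq0$ when $a$ is tight. The quantity $\lambda_g(Y_a(y)-Y_a(f))$ is at most $T_a$ at the start and whenever $a$ is not tight. One step adds at most $1$ to it, and all steps at which $a$ is tight together add at most $2m\delta\leq1$. This proves the first claim.

By Taylor expansion and the last equation of (\ref{eq:lin}),
\begin{multline}
\textstyle\sum_{a\in g}\tilde\varphi_ae^{\lambda_g\Delta_a}=\frac12\lambda_g\eta^2Q_g(v)\\
\textstyle+(1+O(m^3\delta^3))\sum_{a\in g}\tilde\varphi_a.
\end{multline}
Since $Q_g(v)\leq0$, a step multiplies $\Phi_g$ by at most $1+O(m^3\delta^3)$. The whole run multiplies it by at most $\exp(O(m^4\delta))\leq2$. Hence group $g$ never has more than $\sum_{a\in g}\tilde\varphi_a\leq3w_g$ tight tests. So the number of equations in (\ref{eq:lin}) that are nontrivial on $\mathbb{R}^A$ is at most half of (\ref{eq:count}).

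It remains to bound the codimension of $\bigcap_gV_g$. The matrix of $Q_g$ is $\lambda_g(P-8K_gD)$, where $P=\sum_a\tilde\varphi_a\nabla Y_a\nabla Y_a^\T$ and $D$ is diagonal with $D_{jj}=\sum_a\tilde\varphi_a|a_j|$. We have $P_{jj}\leq4D_{jj}$, and coordinates with $D_{jj}=0$ do not appear in $Q_g$. On the other coordinates of $A$, the positive semidefinite matrix $D^{-1/2}PD^{-1/2}$ has trace at most $4|A\cap J_g|$. At most $|A\cap J_g|/(2K_g)$ of its eigenvalues exceed $8K_g$. By the law of inertia, this bounds the codimension of $V_g$. These bounds sum to at most $|A|/2$ by hypothesis. Therefore $V(J)=\{0\}$ requires at least $|A|/2$ nontrivial equations in (\ref{eq:lin}), which proves the third claim.
\end{proof}

\section{Deterministic Algorithm for APIP}

The cube root has a simple origin. An error of $\sigma$ per row lets discrepancy theory handle a stage of $\sigma^2$ rows. A relative surplus of $1/\sigma$ between neighboring stages lets an exponential estimator hold their interaction to $O(\sigma)$ as well. Creating this surplus at each of $n/\sigma^2$ stages costs a factor $\exp(n/\sigma^3)$. The work lies in showing that the errors from all stages together remain $O(\sigma)$.

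\subsection{Stages and Discounting}

Fix $\sigma=2^q$ for an integer $q\geq0$. Let $\gamma=1+1/\sigma$, so that $\gamma^\sigma\geq2$.

\begin{definition}
A \emph{$\sigma$-staging} of $M$ with $h$ stages is a pair of maps $\beta:[n]\to\{0,\ldots,h-1\}$ and $\pi:[m]\to\{0,\ldots,h-1\}$ such that each stage contains at most $\sigma^2$ rows, $M_{ij}\geq0$ when $\beta(i)<\pi(j)$, and $M_{ij}\leq0$ when $\beta(i)>\pi(j)$.
\end{definition}

An acyclic matrix has a $\sigma$-staging with $h=\lceil n/\sigma^2\rceil$. Number the goods in topological order, set $\beta(i)=\lfloor(i-1)/\sigma^2\rfloor$, and let $\pi(j)$ be the stage of the last good that $j$ consumes, or $0$ if there is none.

Given $\hat x\geq0$, define
\begin{equation}
z_j=\gamma^{-\pi(j)}\hat x_j,\qquad\tilde M_{ij}=\gamma^{\pi(j)-\beta(i)}M_{ij}.
\end{equation}
These definitions and the sign conditions give
\begin{align}
\tilde M_i^\T z&=\gamma^{-\beta(i)}M_i^\T\hat x\leq(M_i^\T\hat x)^+,\label{eq:scale}\\
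\tilde M_{ij}&\geq M_{ij}+(1-\gamma^{-|\pi(j)-\beta(i)|})|M_{ij}|.\label{eq:surplus}
\end{align}
We look for an integer $x$ with $Mx\leq\tilde Mz+O(\sigma)\one$. Since $M\leq\tilde M$, it suffices to round the fractional part of $z$.

\subsection{Rounding a Single Segment}

Divide the stages into \emph{segments} of $\sigma$ consecutive stages, padding the last one with empty stages. In this subsection we fix a segment $S$, and keep all rows but only the columns with $\pi(j)\in S$. Let $d_i=\dist(\beta(i),S)$ and $t_i=d_i/\sigma$.

\begin{proposition}
\label{prop:seg}
Given $f$ in the unit cube, we can find in deterministic time polynomial in the input size, $\sigma$ and $h$ a point $y$ in the unit cube with $O(\sigma)$ fractional coordinates, with $c^\T y\geq c^\T f$, and with $y_j=0$ whenever $f_j=0$. Moreover, the excess $e_i=M_i^\T\lfloor y\rfloor-\tilde M_i^\T f$ satisfies:
\begin{enumerate}
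\item if $t_i<1$, then $e_i\leq O(\sigma)$;
\item if $t_i\geq1$ and $\beta(i)$ is after $S$, then $e_i\leq O(\sigma t_i2^{-t_i})$;
\item if $t_i\geq1$ and $\beta(i)$ is before $S$, then $e_i\leq O((q+1)^4t_i)$, and $e_i\leq0$ if also $t_i>3q+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The phases.} Let $F$ be the set of rows before $S$ with $t_i>3q+1$ and $M_i^\T f>0$. Define the nonnegative vector $\ell=\sum_{i\in F}\gamma^{-d_i}M_i/(M_i^\T f)$. Then
\begin{equation}
\label{eq:markov}
\textstyle\ell^\T f\leq\sigma^2\sum_{d>(3q+1)\sigma}\gamma^{-d}\leq\sigma^32^{-3q-1}=\frac12.
\end{equation}

Repeated halving of $S$ produces $2\sigma-1$ dyadic intervals. For such an interval $I$, let $J_I=\{j:\pi(j)\in I\}$, and let $M_{i,I}$ and $\tilde M_{i,I}$ be the rows with all entries outside $J_I$ set to zero.

Starting from $f$, we run Algorithm \ref{alg:walk} in phases $p=0,\ldots,q$, each on the output of the previous one. There is one group for each dyadic interval $I$. If $|I|=2^s$, this group has the set $J_I$ and the parameters
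\begin{equation}
K=2(s+1)^2,\quad\epsilon=\frac{2^r}{2\sigma},\quad r=\max\{s,\lfloor p/3\rfloor\}.
\end{equation}
Its tests are the vectors $M_{i,I}$ for $i\in[n]$, with thresholds
\begin{equation}
T=2s+2p+\tau,\qquad\tau=\dist(\beta(i),I)/2^s.
\end{equation}
The family $\mathcal J$ consists of all the sets $J_I$. The list $\mathcal L$ consists of $c$ and $2(q+1)\ell$. In phase $0$ it also contains $M_{i,\{\beta(i)\}}$ for each $i$ with $\beta(i)\in S$.

Proposition \ref{prop:walk} applies because $\sum_{s\geq0}1/(2(s+1)^2)<1$. It gives the claims about the objective and the zero coordinates. With (\ref{eq:markov}), it also gives $\ell^\T y\leq1$ for the final point $y$.

\emph{Fractional coordinates.} Each stage has at most $\sigma^2$ rows, so $\sum_ie^{-\tau}\leq3\sigma^22^s$. Hence a group of length $2^s$ has $w_g\leq3\sigma^22^{-s}4^{-p}$. By (\ref{eq:count}), the number of fractional coordinates in a single stage after phase $p$ is
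\begin{equation}
\label{eq:density}
O(q+1+\sigma^24^{-p})=O(\sigma^22^{-p}),
\end{equation}
where we used $q+1\leq\sigma\leq\sigma^22^{-p}$. In phase $q$ every group has $w_g\leq3$. So (\ref{eq:count}) for $J_S$ shows that $O(\sigma)$ fractional coordinates remain in total.

\emph{Error on one interval.} Fix a test $a=M_{i,I}$ with $|I|=2^s$. Across the phases we follow
\begin{equation}
Z(y)=a^\T y+\frac{2^s}{2\sigma}E_a(y).
\end{equation}
In phase $p$ we have $s\leq r$ and $p\leq3r+2$. So by Proposition \ref{prop:walk}, $Y_a$ increases by at most
\begin{equation}
\label{eq:phase}
O(\sigma(1+\tau)(r+1)^32^{-r}).
\end{equation}
If $r=s$, then $Y_a=Z$. If $r>s$, then $p\geq3r\geq3$, and (\ref{eq:density}) gives $E_a=O(2^{s-p}\sigma^2)$ at the start of the phase. At that moment $Y_a-Z=O(\sigma2^{r+s-p})=O(\sigma2^{-r})$, while $Z\leq Y_a$ always. In both cases, (\ref{eq:phase}) also bounds the increase of $Z$.

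The value $r=s$ occurs in at most $3s+3$ phases, and each larger value in at most three. The increase of $Z$ over any set of phases is therefore at most $O(\sigma(1+\tau)(s+1)^42^{-s})$.

Suppose $\tau\geq1$. Bernoulli's inequality and $2^s\leq\sigma$ give $1-\gamma^{-2^s}\geq2^s/(2\sigma)$. Since $E_a(f)\leq\sum_j|a_j|f_j$, inequality (\ref{eq:surplus}) yields $Z(f)\leq\tilde M_{i,I}^\T f$. Hence
\begin{equation}
\label{eq:interval}
M_{i,I}^\T y\leq\tilde M_{i,I}^\T f+O(\sigma\tau(s+1)^42^{-s}).
\end{equation}

Suppose instead that $I=\{\beta(i)\}$, so that $\tilde M_{i,I}=a$. This vector is in $\mathcal L$ during phase $0$. By (\ref{eq:density}), that phase ends with $Z\leq a^\T f+O(\sigma)$, and the later phases add $O(\sigma)$. Hence
\begin{equation}
\label{eq:own}
M_{i,I}^\T y\leq\tilde M_{i,I}^\T f+O(\sigma).
\end{equation}

\emph{First claim.} Let $t_i<1$. The maximal dyadic intervals with $\dist(\beta(i),I)\geq|I|$ partition $S\setminus\{\beta(i)\}$. None of them is $S$, so each has a parent that violates this condition. Thus each has $1\leq\tau<3$, and there are at most four of each length. Sum (\ref{eq:interval}) over them, and add (\ref{eq:own}) if $\beta(i)\in S$. Because $\sum_s(s+1)^42^{-s}$ converges, we get $M_i^\T y\leq\tilde M_i^\T f+O(\sigma)$. Passing to $\lfloor y\rfloor$ changes the left side by $O(\sigma)$.

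\emph{Second claim.} Here $M_i\leq0$. For $I=S$ we have $\tau=t_i$ and $Z(f)\leq\frac12M_i^\T f$. Since $(q+1)^4=O(\sigma)$, the bound on the increase of $Z$ gives
\begin{equation}
M_i^\T\lfloor y\rfloor\leq\tfrac12M_i^\T f+O(\sigma t_i).
\end{equation}
Multiply by $2\gamma^{-d_i}\leq2^{1-t_i}\leq1$. This can only increase the left side, which is nonpositive. So
\begin{equation}
M_i^\T\lfloor y\rfloor\leq\gamma^{-d_i}M_i^\T f+O(\sigma t_i2^{-t_i}),
\end{equation}
and $\gamma^{-d_i}M_i\leq\tilde M_i$ gives the claim.

\emph{Third claim.} Here $M_i\geq0$, so $M_i^\T\lfloor y\rfloor\leq M_i^\T y$, and (\ref{eq:interval}) with $I=S$ gives the first bound. Let $t_i>3q+1$. If $M_i^\T f=0$, then $M_i^\T y=0$. Otherwise $i\in F$, and $\ell^\T y\leq1$ implies $M_i^\T y\leq\gamma^{d_i}M_i^\T f\leq\tilde M_i^\T f$.
\end{proof}

\subsection{Rounding the Union of Segments}

Algorithm \ref{alg:main} treats the segments separately and then settles the few coordinates that are left.

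\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Fractional plan $\hat x$, $\sigma$-staging $(\beta,\pi)$
\State $z_j\gets\gamma^{-\pi(j)}\hat x_j$ for all $j$, and $f\gets z-\lfloor z\rfloor$
\State get $y$ by applying Proposition \ref{prop:seg} to each segment
\State round $y$ up on the segment contributing most to $c^\T f$
\State round $y$ down on all other segments
\State \Return $x=\lfloor z\rfloor+y$
\end{algorithmic}
\caption{Deterministic Rounding for APIP\label{alg:main}}
\end{algorithm}

\begin{theorem}
\label{thm:round}
There is a constant $\Gamma\geq1$ with the following property. Given a $\sigma$-staging of $M\in[-1,1]^{n\times m}$ with $h$ stages and vectors $\hat x,c\geq0$, Algorithm \ref{alg:main} finds $x\in\mathbb{Z}^m_+$ with $x\leq\lceil\hat x\rceil$ and
\begin{equation}
Mx\leq(M\hat x)^++\Gamma\sigma\one,\quad c^\T x\geq e^{-2(h-1)/\sigma}c^\T\hat x.
\end{equation}
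It runs in time polynomial in the input size, $\sigma$ and $h$. For acyclic $M$ we can take the exponential factor to be at least $e^{-2n/\sigma^3}$.
\end{theorem}

\begin{proof}
Fix a row and sum its excess over the segments. At most three segments have $t_i<1$, and they contribute $O(\sigma)$. On either side of the row, the values $t_i$ of consecutive segments differ by one. So the segments in the second case of Proposition \ref{prop:seg} contribute $O(\sigma)$, and those in the third contribute $O((q+1)^6)=O(\sigma)$. Rounding one segment up adds $O(\sigma)$. Since $M\lfloor z\rfloor\leq\tilde M\lfloor z\rfloor$, we obtain $Mx\leq\tilde Mz+O(\sigma)\one$, and (\ref{eq:scale}) gives the row bounds. Also $x\leq\lceil z\rceil\leq\lceil\hat x\rceil$.

The number of segments is $N=1+\lfloor(h-1)/\sigma\rfloor\leq e^{(h-1)/\sigma}$. The choice of the segment that is rounded up gives $c^\T x\geq c^\T z/N$. Finally, $c^\T z\geq e^{-(h-1)/\sigma}c^\T\hat x$.
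\end{proof}

In particular, take an acyclic network with arbitrary stocks $b\geq0$. An extra reserve of $O((n/\epsilon)^{1/3})$ per good suffices to turn any fractional plan into an integer plan with a $1-\epsilon$ fraction of its value. The next theorem uses no extra reserve.

\begin{theorem}
\label{thm:approx}
A deterministic polynomial-time algorithm finds, for every APIP with $n$ rows and width $W\geq1$, a feasible solution whose value is at least $\exp(-O(\rho(n,W)))$ times the LP optimum.
\end{theorem}

\begin{proof}
Let $x^*$ be an optimal LP solution. First suppose $W\geq16\Gamma^2$. For a power of two $\sigma\leq W/(2\Gamma)$, apply Theorem \ref{thm:round} to $\hat x=(1-\Gamma\sigma/W)x^*$. The result is feasible because $b\geq W\one$. The logarithm of its approximation ratio is at most
\begin{equation}
\label{eq:ratio}
2\Gamma\sigma/W+2(h-1)/\sigma,\qquad h=\lceil n/\sigma^2\rceil.
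\end{equation}
If $W\leq n$, let $\sigma$ be the largest power of two not exceeding $\min\{W/(2\Gamma),(nW)^{1/4}\}$. Then (\ref{eq:ratio}) is $O(n/W^3+(n/W^3)^{1/4})=O(\rho)$. If $W>n$, then $W\geq4\Gamma\sqrt n$ and we may take $\sigma\in[\sqrt n,2\sqrt n)$. Then $h=1$ and (\ref{eq:ratio}) is $O(\sqrt n/W)$.

Now suppose $W<16\Gamma^2$, so that $\rho=\Theta(n)$. Take $\sigma=1$ and a large constant integer $R\geq2$. With the goods in topological order, set $\beta(i)=2Ri$ and $\pi(j)=2Ri_j+R$, where $i_j$ is the last good consumed by $j$, or $0$ if there is none. Run Algorithm \ref{alg:main} on $\hat x=x^*/2$, but round down on every segment.

Every row is at distance at least $R$ from each segment that contains a column. So only the second case of Proposition \ref{prop:seg} can give positive excess, and its total is $\sum_{t\geq R}O(t2^{-t})\leq1/2$. Thus $Mx\leq b/2+\one/2\leq b$. At most $n+1$ segments contain columns, so
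\begin{equation}
c^\T x\geq2^{-O(n)}c^\T x^*-O(n)\|c\|_\infty.
\end{equation}
Performing the most valuable activity once is also feasible, since $W\geq1$. The better of these two solutions has ratio $2^{O(n)}$.
\end{proof}

Shallow networks need much less stock. Suppose every path in the production graph has at most $h$ goods, where GPIP has $h=2$. Let $\beta(i)$ be twice the number of goods on the longest path ending at $i$. Let $\pi(j)$ be one more than the largest $\beta$ that $j$ consumes, or $1$ if it consumes nothing. For $\gamma=1+2\epsilon\leq2$, inequality (\ref{eq:surplus}) gives $\tilde M_{ij}\geq M_{ij}+\epsilon|M_{ij}|$. Apply Proposition \ref{prop:walk} with $\mathcal L=\{c\}$, $\mathcal J=\{[m]\}$, and one group containing all rows, with $K=1$ and thresholds $\lceil\ln n\rceil$. Then round up the $O(1)$ remaining coordinates. The error is $O(\log(2n)/\epsilon)$ and the loss factor is $e^{O(h\epsilon)}$. So width $O(h\log(2n)/\eta^2)$ suffices for ratio $1+\eta$ with $\eta\leq1$. The cube root therefore comes from long production chains.

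\section{Lower Bounds for APIP}

We build such chains from a single gadget. The same instances give both the integrality gaps and the hardness results.

\subsection{Constructing a Layer}

A \emph{cover matrix} $C$ is a $0/1$ matrix with $k$ rows and between one and three ones in each column. It is \emph{exact} if $Cx=\one$ has a nonnegative integer solution. It is \emph{$\alpha$-far} if $Cx$ differs from $\one$ in at least $\alpha k$ coordinates for every nonnegative integer $x$.

We use the following theorem of Petrank \cite{petrank}. There are constants $B$ and $\alpha_0>0$ such that, for three-dimensional matching instances with each element in at most $B$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching misses an $\alpha_0$ fraction of the elements.

Let $C$ be the incidence matrix of such an instance, and suppose $Cx$ differs from $\one$ in $u$ coordinates. Discarding the triples through these elements from the support of $x$ leaves a matching that misses at most $(3B+1)u$ elements. So the negative instances are $\alpha_0/(3B+1)$-far. We can enlarge a cover matrix to any larger number of rows by taking as many disjoint copies as fit and filling up with an identity block. This preserves exactness and at worst halves $\alpha$. Hence there is a constant $\alpha\in(0,1/6]$ for which it is NP-hard to distinguish exact from $\alpha$-far matrices, with $k$ any prescribed power of two that is at least the original size and polynomial in it. From now on, \emph{far} means $\alpha$-far.

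For integrality gaps, we enlarge the vertex-edge incidence matrix of a triangle in the same way. The result is far by parity, yet $Cx=\one$ has a nonnegative fractional solution.

Let $H$ be the $k\times k$ Sylvester--Hadamard matrix, with first row $\one$. A \emph{layer} $\Lambda(C,g,w)$ has its own vector $x$ of variables. Define its \emph{level} and \emph{imbalance} by
\begin{equation}
\mu=\one^\T Cx/k,\qquad D=\max_{i\geq2}|H_i^\T Cx|/k.
\end{equation}
Let $\mu^-$ be the level of the previous layer, or $0$ if there is none. The layer imposes the constraint $\mu+D\leq g\mu^-+w$ through the fewer than $2k$ rows
\begin{equation}
\tfrac16(\one\pm H_i)^\T Cx-\tfrac16gk\mu^-\leq\tfrac16wk,\quad i\geq2.
\end{equation}
The coefficients of $x$ lie in $[0,1]$. Those of the previous layer lie in $[-1,0]$, provided $0\leq g\leq2$ and its cover matrix has at least $k$ rows. A chain of such layers is therefore an APIP, and it has width $W$ if $wk\geq6W$ in every layer. Its objective will be the level of the last layer.

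Orthogonality gives $\sum_{i\geq2}(H_i^\T Cx)^2=k\|Cx-\mu\one\|_2^2$, so
\begin{equation}
\label{eq:parseval}
D\geq\|Cx-\mu\one\|_2/k.
\end{equation}
If $C$ is far and $x$ is integer, then at least $\alpha k$ coordinates of $Cx$ are $0$ or at least $2$. In that case
\begin{equation}
\label{eq:far}
D\geq a(1-|\mu-1|),\qquad a=\sqrt{\alpha/k}.
\end{equation}

\subsection{Creating and Amplifying a Gap}

\begin{proposition}
\label{prop:create}
Let $k\geq6W$ and $w=6W/k$. Consider $\Lambda(C,0,1)$ followed by $h-1$ layers $\Lambda(C,1-w,w)$. Any solution of $Cx=\one$, used in every layer, is feasible with last level $1$. If $C$ is far, then every integer solution has last level at most
\begin{equation}
1-\Omega\big(\min\{h/\sqrt k,\ \sqrt k/W,\ 1\}\big).
\end{equation}
\end{proposition}

\begin{proof}
The first claim holds because $Cx=\one$ gives $\mu=1$ and $D=0$. For the second, let $1-\nu_t$ be the level of layer $t$, and set $\nu_0=0$. All levels are at most $1$ by induction, so (\ref{eq:far}) gives $D\geq a\mu$. The layer constraints then imply $(1+a)\nu_t\geq a+(1-w)\nu_{t-1}$. Solving this recurrence,
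\begin{equation}
\nu_h\geq\frac a{a+w}\Big(1-\Big(\frac{1-w}{1+a}\Big)^h\Big).
\end{equation}
Since $(1-w)/(1+a)\leq e^{-(a+w)/2}$, the right side is $\Omega(\min\{ah,a/(a+w)\})$, as claimed.
\end{proof}

\begin{proposition}
\label{prop:amplify}
Fix a rational constant $\theta\in(0,1/4]$. There is a sequence of $O(W)$ layers, each using the identity matrix of order $k'=O(W^2)$, with the following properties. If the incoming level is an integer $u$, then some integer solution has outgoing level $2u$. If the incoming level is at most $1-2\theta$, then so is the outgoing level of every integer solution.
\end{proposition}

\begin{proof}
Let $k'$ be the least power of four with $\sqrt{k'}\geq12W/\theta$. Let $d=\theta/(2\sqrt{k'})$, so that $dk'\geq6W$. Use $\lceil1/d\rceil$ layers $\Lambda(\mathrm{Id},1,d)$ followed by one layer $\Lambda(\mathrm{Id},2,d)$. Constant vectors have zero imbalance, which gives the first property.

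Consider an integer solution and a layer with $g\mu^-\leq1-2\theta$. Then $\mu\leq1-\theta$. If also $\mu\geq\theta$, every coordinate is at distance at least $\theta$ from $\mu$, and (\ref{eq:parseval}) gives $D\geq2d$. Therefore
\begin{equation}
\label{eq:drain}
\mu\leq\max\{\theta,\ g\mu^--d\}\leq1-2\theta.
\end{equation}
So the first $\lceil1/d\rceil$ layers bring the level down to at most $\theta$. The last layer then has $g\mu^-\leq2\theta\leq1-2\theta$, and (\ref{eq:drain}) applies once more.
\end{proof}

Thus $O(W^3)$ rows are enough to double a gap, and this matches the algorithm.

\begin{theorem}
\label{thm:lower}
There is a constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item For all $n$ above an absolute constant and all $W\geq1$, some APIP with $n$ rows and width $W$ has integrality gap at least $\exp(c_0\rho(n,W))$.
\item For every function $W(n)\geq1$ computable in time polynomial in $n$, it is NP-hard to approximate APIPs with $n$ rows and width $W(n)$ within $\exp(c_0\rho(n,W(n)))$.
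\end{enumerate}
\end{theorem}

\begin{proof}
In each range of $W$ we take a cover matrix $C$ with $k$ rows, where $\Omega(n^{2/3})\leq k\leq n$. From it we build in polynomial time an APIP with at most $n$ rows, which can be padded with zero rows. Any nonnegative solution of $Cx=\one$ will give a solution of a known value $v^*$, and this solution is integer if $x$ is. If $C$ is far, every integer solution will have value at most $e^{-\Omega(\rho)}v^*$. The triangle matrix then proves the first claim, and Petrank's theorem proves the second.

\emph{Case $n^{1/3}\leq W\leq2^{-12}n$.} Let $k$ be the power of two in $[6\sqrt{nW},12\sqrt{nW})$, and let $h=\lfloor n/(4k)\rfloor\geq1$. The chain of Proposition \ref{prop:create} has at most $n/2$ rows. Both $h/\sqrt k$ and $\sqrt k/W$ are $\Theta((n/W^3)^{1/4})$, which gives the required gap.

\emph{Case $W<n^{1/3}$.} Start with the chain of the first case for width $\lceil n^{1/3}\rceil$. If $C$ is far, its last level is at most $1-2\theta$ for a rational constant $\theta\in(0,1/4]$. This already suffices when $W\geq c_1n^{1/3}$, for any fixed $c_1>0$. Otherwise, with $c_1$ small enough, we have $k'\leq k$, and the remaining $n/2$ rows hold $R=\Omega(n/W^3)$ consecutive copies of the sequence in Proposition \ref{prop:amplify}. Now $v^*=2^R$, whereas a far matrix forces the last level below $1$.

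\emph{Case $W>2^{-12}n$.} Let $k$ be the power of two in $(n/8,n/4]$. Use one vector $x$ with level $\mu$ and imbalance $D$, and one more variable $x_0$. Maximize $2x_0+k\mu/6$ subject to $x_0\leq\lceil W\rceil$ and
\begin{equation}
x_0+\tfrac16(\one\pm H_i)^\T Cx\leq\lceil W\rceil+k/6,\quad i\geq2.
\end{equation}
Here $v^*=2\lceil W\rceil+k/6=O(W)$. Every feasible point has $\lceil W\rceil-x_0\geq k(\mu+D-1)^+/6$. So its value is below $v^*$ by at least
\begin{equation}
\tfrac k6\big(2(\mu+D-1)^++1-\mu\big)\geq\tfrac k6\max\{D,|\mu-1|\}.
\end{equation}
If $C$ is far and $x$ is integer, (\ref{eq:far}) shows that this is at least $ka/12=\Omega(\sqrt n)$. Since $\rho=\Theta(\sqrt n/W)$ in this range, the proof is complete.
\end{proof}

\subsection{Networks with Cycles}

A staging places no sign restriction within a stage. Suppose the strongly connected components of the production graph have at most $\kappa$ goods, and $\sigma^2\geq\kappa$. Packing the components greedily in topological order gives a $\sigma$-staging with $h-1\leq2n/\sigma^2$. As in the proof of Theorem \ref{thm:approx}, Theorem \ref{thm:round} then gives a constant ratio once $W$ is a large multiple of $n^{1/3}+\sqrt\kappa$. The next proposition shows that the second term is needed. Similar superexponential growth appears in the vectors-in-a-box problem \cite{box}.

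\begin{proposition}
Let $k$ be a power of two and $1\leq W\leq\sqrt k/18$. Without acyclicity, some program of the form (\ref{eq:apip}) with $2k+1$ rows and width $W$ has integrality gap at least $T/k$, where $T=\lfloor(\sqrt k/(9W))^k\rfloor$.
\end{proposition}

\begin{proof}
For $\xi\in[0,1/k]^k$, maximize $t$ over $(x,t)\in\mathbb{Z}_+^{k+1}$ subject to $t\leq T$ and $\|H(x-t\xi)\|_\infty\leq W$. All coefficients lie in $[-1,1]$, and $T\geq2^k\geq W$. The LP optimum is $T$.

Every feasible point has $\|x-t\xi\|_2\leq W$. Choose $\xi$ uniformly at random. For $t\geq k$, the vector $t\xi$ modulo $\mathbb{Z}^k$ has density at most $2^k$. A ball of radius $W$ has volume at most $(W\sqrt{2\pi e/k})^k$. So each integer $t\in[k,T]$ is attainable with probability less than $(9W/\sqrt k)^k$, and for some $\xi$ none of them is. The set of such $\xi$ is relatively open, so it contains a rational point. For that point the integer optimum is below $k$.
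\end{proof}

\section{Conclusion}

We determined the integrality gap and the approximability of acyclic packing integer programs at every width, up to a constant factor in the exponent. The stock needed for a constant ratio has order $n^{1/3}$, and a deterministic algorithm attains it. These are worst-case statements, and our hard instances are both deep and dense. It remains open to find the exact ratio when the depth of the network or the number of goods per activity is also given, and to round plans whose later periods are revealed only over time.

\end{document}
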